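# A short proof that the marginal and joint oracle statistics agree asymptotically for dependent normal data with strong signals

Claude

*Autonomous unpublished manuscript*

Theorem 6 of Xie, Cai, Maris and Li [6], as corrected by Xie, Cai and Li [5], concerns dependent normal scores whose non-null means grow at least like a suitable multiple of $(\log m)^{1/2}$, where $m$ is the number of hypotheses. It states that the posterior probability of a null hypothesis given its own score is asymptotically the same as that given all the scores. This note derives the theorem in a few lines from the definition of conditional probability and Markov's inequality. The same argument also improves the rates that appear within the proof in [5].

Let $\mathbf X=(X_1,\ldots,X_m)^{\mathrm T}$ be the scores and $\boldsymbol\theta=(\theta_1,\ldots,\theta_m)^{\mathrm T}$ the latent states, where $\theta_i\sim\text{Bernoulli}(p)$ and $\theta_i=0$ means that the $i$th null hypothesis is true. The joint oracle statistic and the marginal statistic of [6] are

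$$T_{OR,i}=\operatorname{pr}(\theta_i=0\mid \mathbf X),\qquad T_{MG,i}=\operatorname{pr}(\theta_i=0\mid X_i).$$

In terms of densities, these are $(1-p)f(\mathbf X\mid\theta_i=0)/f(\mathbf X)$ and $(1-p)f(X_i\mid\theta_i=0)/f(X_i)$. Probabilities refer to the joint law of the states, the means and the scores. We use two of the three assumptions of [5].

**Assumption (A').** There is a constant $\tau_1\in(0,1)$ such that $\min(p,1-p)\ge m^{-\tau_1}$.

**Assumption (B').** Given $\boldsymbol\theta$ and $\boldsymbol\mu=(\mu_1,\ldots,\mu_m)^{\mathrm T}$, the vector $\mathbf X$ is normal with mean $(\mu_1\theta_1,\ldots,\mu_m\theta_m)^{\mathrm T}$ and a covariance matrix $\boldsymbol\Sigma$ with unit diagonal. The $\mu_i$ are independent draws from a distribution $G$, and there is a constant $\tau_2>\tau_1$ such that, almost surely,

$$|\mu_i|\ge a:=(2\tau_2\log m)^{1/2}.$$

The third, Assumption (C'), requires $\boldsymbol\Sigma$ to be positive definite. It is not needed here.

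**Remark:** The argument in [5] is the only earlier proof of the corrected theorem that we know. It fixes the means and the other $m-1$ states, expands the joint likelihood ratio, and controls the cross term through block identities for $\boldsymbol\Sigma^{-1}$. It then passes to the mixture over all configurations, a delicate step because the exceptional event depends on the configuration that was fixed. The proof below needs no likelihood ratio, no matrix calculation and no passage to a mixture. Its point is that thresholding $|X_i|$ already recovers $\theta_i$ with small error, and any posterior probability that conditions on $X_i$ must then nearly agree with this test.

The ingredients are classical. Bounding posterior probabilities by the errors of a test goes back to Schwartz's work on posterior consistency [4], and Kleijn [3] develops the version with errors averaged over the prior, which is closest to our Steps 1 and 3. The conditioning identity in Step 1 is routine for local false discovery rates; see Heller and Rosset [1] and Karmakar, Heller and Rosset [2]. Our contribution is the observation that these ideas suffice for the theorem. No result of these papers is assumed.

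**Theorem.** *Suppose that Assumptions (A') and (B') hold. For every $\epsilon>0$ and every $i=1,\ldots,m$,*

$$\operatorname{pr}\left(|T_{MG,i}-T_{OR,i}|>\epsilon\right)\le 2\epsilon^{-1}m^{-\tau_2/4},\tag{1}$$

*which tends to $0$ as $m\to\infty$. Moreover, for each constant $\gamma\in(0,\tau_2-\tau_1)$ there is $c=c(\tau_1,\tau_2,\gamma)>0$ such that, for every $i$ and for $k=0,1$,*

$$\operatorname{pr}\left(|T_{MG,i}-T_{OR,i}|>m^{-\gamma}\mid\theta_i=k\right)\le 3m^{-c}.\tag{2}$$

The convergence in (1) is Theorem 6 of [5], and Steps 1 and 2 below prove it completely. We add (2) because the proof in [5] treats each value of the true state, written there as $\theta_{0,i}$, separately. This matters when one of the states is rare. The bound given there corresponds to $\gamma=(\tau_2-\tau_1)/2$, with exceptional probability $O\{(\log m)^{-1/2}\}$.

**Proof of the Theorem.** Fix $i$, and write $D=|T_{MG,i}-T_{OR,i}|$ and $Z=X_i-\mu_i\theta_i$. By Assumption (B'), $Z$ is standard normal and independent of $\theta_i$, and almost surely

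$$|Z|=|X_i|\ \text{ if }\theta_i=0,\qquad |Z|\ge a-|X_i|\ \text{ if }\theta_i=1.\tag{3}$$

We use the standard tail bound $\operatorname{pr}(|Z|\ge x)\le e^{-x^2/2}$ for $x\ge0$.

1). Let $k\in\{0,1\}$, and let $B$ be an event determined by $X_i$, with indicator $I_B$. Put $U=\operatorname{pr}(\theta_i\ne k\mid\mathbf X)$ and $V=\operatorname{pr}(\theta_i\ne k\mid X_i)$. For either value of $k$,

$$D=|U-V|\le U+V.$$

Since $B$ is determined by $X_i$, and hence also by $\mathbf X$, the definition of conditional probability gives

$$E(UI_B)=E(VI_B)=\operatorname{pr}(\theta_i\ne k,\ B).$$

By Markov's inequality applied to $DI_B$, for every $\epsilon>0$,

$$\operatorname{pr}(D>\epsilon,\ B)\le 2\epsilon^{-1}\operatorname{pr}(\theta_i\ne k,\ B).\tag{4}$$

2). Apply (4) with $k=0$ and $B=\{|X_i|<a/2\}$, then with $k=1$ and $B=\{|X_i|\ge a/2\}$. Adding the results gives

$$\operatorname{pr}(D>\epsilon)\le 2\epsilon^{-1}\left\{\operatorname{pr}(\theta_i=1,\ |X_i|<a/2)+\operatorname{pr}(\theta_i=0,\ |X_i|\ge a/2)\right\}.$$

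The two events on the right are disjoint, and by (3) each implies $|Z|\ge a/2$. Their total probability is therefore at most $e^{-a^2/8}=m^{-\tau_2/4}$. This proves (1).

3). For (2) we only move the threshold. Let $\tau$ be the midpoint of the interval $(\tau_1+\gamma,\tau_2)$, and let $t=(2\tau\log m)^{1/2}<a$. Take

$$B=\{|X_i|\le a-t\}\ \text{ if }k=0,\qquad B=\{|X_i|\ge t\}\ \text{ if }k=1.$$

In both cases, (3) shows that $\{\theta_i=k\}\cap B^c$ implies $|Z|\ge a-t$, and that $\{\theta_i\ne k\}\cap B$ implies $|Z|\ge t$. Assumption (A') gives $\operatorname{pr}(\theta_i=k)\ge m^{-\tau_1}$. Using the independence of $Z$ and $\theta_i$, and (4) with $\epsilon=m^{-\gamma}$, we obtain

$$\begin{aligned}
\operatorname{pr}(D>m^{-\gamma}\mid\theta_i=k)
&\le \operatorname{pr}(B^c\mid\theta_i=k)+m^{\tau_1}\operatorname{pr}(D>m^{-\gamma},\ B)\\
&\le \operatorname{pr}(|Z|\ge a-t)+2m^{\tau_1+\gamma}\operatorname{pr}(|Z|\ge t)\\
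&\le m^{-(\sqrt{\tau_2}-\sqrt{\tau})^2}+2m^{-(\tau-\tau_1-\gamma)}.
\end{aligned}$$

Thus (2) holds with $c=\min\{(\sqrt{\tau_2}-\sqrt\tau)^2,\ \tau-\tau_1-\gamma\}>0$. $\square$
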